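# Dimension-Free Search for Transportable Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is useful in a new domain when its relation to the label carries over. Transportability theory evaluates a given representation, but leaves open how to find the best one. We show that the complexity of approximate search does not depend on the feature space, for a binary label, a bounded proper loss, and domains drawn from a population. The search needs only a sampler that, given an input, simulates its label and a second observation from the same unknown domain. Whenever an invariant representation exists, $2^{\tilde O(\varepsilon^{-4})}$ calls per prediction compute a randomized score with calibration error at most $\varepsilon$ on average over unseen domains. Its average risk exceeds that of every invariant representation, however complex, by at most $\varepsilon$. Any procedure limited to such calls needs $2^{\Omega(1/\varepsilon)}$ of them.

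We apply this to causal models on $n$ variables with bounded alphabets, bounded in-degree, and bounded c-components whose mechanisms shift independently. For fixed $\varepsilon$, the sampler can be learned from $\tilde O(n)$ domains with two labeled observations each, without the graph or any faithfulness assumption. With unrecorded variables allowed, both counts are optimal up to logarithms. If all endogenous variables are recorded and a causal order is known, learning and prediction take polynomial time. Calibration extends to targets outside the population at the cost of an explicit extrapolation factor, and removing this factor is NP-hard.

## 1 Introduction

A regularity earns our trust by surviving changes of circumstance. Mill turned this thought into a method for finding causes [18], and much of the work on domain generalization follows him: collect data in several domains, and keep what predicts the label in the same way in all of them [2, 21, 25]. Transportability theory explains when this succeeds, by tracing statistical invariances to the mechanisms that the domains share [20].

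Jalaldoust and Bareinboim [10] brought representations into this theory. They divide the problem into two steps:

1. **Evaluation:** for a fixed map $\phi$, determine $\mathbb E[Y\mid\phi(\mathbf X)]$ in the target domain.
2. **Search:** find the most accurate representation among those that can be evaluated.

Their work concerns the first step. Under two assumptions, causal mechanistic stability (CMS) and r-faithfulness, they show that $\phi$ is transportable exactly when $\mathbb E[Y\mid\phi(\mathbf X)]$ agrees across the sources. They formulate the second step as a program, called $\alpha$-IRM, and ask whether it is viable with finite samples.

There are two obstacles. The first is computational. There are $2^{2^n}$ binary representations of $n$ binary features, and even deciding whether a nontrivial invariant feature subset exists is NP-hard [7]. The second is statistical. The r-faithfulness assumption says that no representation is invariant by coincidence, but an unrestricted search can manufacture coincidences [22].

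We overcome both obstacles when domains are drawn from a population and approximate, randomized representations are allowed. The starting point is that a score is invariant exactly when its residuals on two observations from a common domain are uncorrelated at every level of the score. This correlation is a convex function of a randomized representation, and its gradient at an input involves only the observations that could have accompanied that input. Hence a near-optimal representation never has to be written down. Its value at one input can be computed from a tree of simulated observations, whose size depends only on the accuracy.

Our contributions are as follows:

- (Section 2) We give this search procedure for arbitrary feature spaces (Thm. 1). With a bounded proper loss and an accurate sampler, it returns an approximately invariant score whose risk competes with all invariant representations, provided that one exists (Thm. 2). Its cost is exponential in a power of $1/\varepsilon$, and we prove that this is unavoidable given only the sampler (Thm. 3).
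- (Section 3) For discrete causal models of bounded width with independently shifting mechanisms, we learn the sampler from nearly linearly many domains. When all endogenous variables are recorded in a known causal order, this gives a polynomial-time approximation scheme for the search step (Thm. 4). We also prove limits on the number of domains, the number of observations per domain, and worst-case extrapolation (Prop. 2).

These are results on complexity, and the constants are far from practical. Risk is always averaged over the population.

**Preliminaries.** The features $\mathbf X$ take values in a standard Borel space, and $Y\in\{0,1\}$. A *population* $\Pi$ is a distribution over domains $e$, each with a law $P^e$ of $(\mathbf X,Y)$. The pooled law is $\bar P=\mathbb E_\Pi P^e$. We do not assume positivity. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

A *representation* $R$ is a function of $\mathbf X$ and an independent random seed. It is *invariant* if a single function $l$ satisfies $\mathbb E_{P^e}[Y\mid R]=l(R)$ for almost every $e$. A *score* is a representation $S$ with values in $[0,1]$. Its calibration error under $P$, and its error over the population, are

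$$\mathrm{cal}_P(S)=\mathbb E_P\big|\mathbb E_P[Y\mid S]-S\big|=\sup_{|g|\le1}\mathbb E_P[(Y-S)g(S)],\qquad \mathrm{err}(S)=\big(\mathbb E_\Pi\,\mathrm{cal}_{P^e}(S)^2\big)^{1/2}.$$

We fix a *proper* loss $\ell(s,y)\in[0,1]$, meaning that $s=p$ minimizes $p\,\ell(s,1)+(1-p)\,\ell(s,0)$. Squared loss and thresholded 0-1 loss are examples. We write $\mathrm{Risk}(S)=\mathbb E_{\bar P}\,\ell(S,Y)$. If $R$ is invariant, then $S=l(R)$ has $\mathrm{err}(S)=0$, and no predictor based on $R$ has lower risk. It therefore suffices to compete with scores.

The causal results use the following model.

**Definition 1 (Causal population).** *A causal population of size $n$, alphabet $q$ and width $d$ is a distribution over structural causal models (SCMs) on $n$ endogenous variables $\mathbf V$, each with at most $q$ values, such that:*

1. *All the SCMs are compatible with one acyclic diagram $\mathcal G$, in which every c-component $\mathbf C$ (a connected component of the bidirected edges) satisfies $|\mathbf C\cup\mathbf{Pa}(\mathbf C)|\le d$.*
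2. *The mechanisms of different c-components are drawn independently, from arbitrary distributions.*

*The recorded variables $\mathbf X\cup\{Y\}$ may be a proper subset of $\mathbf V$. A compatible target is any SCM compatible with $\mathcal G$ that retains the mechanisms that are constant under $\Pi$. A representation is transportable if a single function $l$ satisfies $\mathbb E_{P^*}[Y\mid R]=l(R)$ in every compatible target $P^*$.* □

Compatibility is the CMS assumption of [10], applied to the population. Almost every domain is a compatible target, so transportable representations are invariant. Unrecorded variables can describe latent causal factors, their noisy rendering into features, and common causes of several shifts.

For $\mathbf A\subseteq\mathbf C$, the *c-factor* $Q_{\mathbf A}(\mathbf v)$ is the probability, over the exogenous variables of $\mathbf C$, that $f_V(\mathbf{pa}_V,\mathbf U_V)=v$ for all $V\in\mathbf A$. Every initial segment $\mathbf A$ of a causal order satisfies [24]

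$$P(\mathbf v_{\mathbf A})=\prod_{\mathbf C}Q_{\mathbf C\cap\mathbf A}(\mathbf v).\tag{1}$$

## 2 Search over Representations

We begin with an example in which feature selection is of no use.

**Example 1 (Beyond feature subsets).** Let $Y$ be a fair coin. Let $W$ be binary with $P(W=1\mid y)=\theta_y$, where each domain draws $\theta_0,\theta_1$ independently and uniformly from $[0,1]$. Let $Z\leftarrow Y\oplus W\oplus U$ with $U\sim\mathrm{Bern}(0.1)$. There are also independent background bits $B_1,\dots,B_k$, and each domain sets each $P(B_j=1)$ to $0.1$ or $0.9$ by a fair coin.

No feature subset containing $W$ or $Z$ is transportable, and the other subsets are uninformative. However, $R=W\oplus Z$ is transportable and has accuracy $90\%$. □

Once arbitrary representations are allowed, agreement across the sources says little. The next construction follows Rosenfeld et al. [22].

**Example 2 (Ex. 1 continued; a coincidence).** Take at most $e^{0.1k}$ source domains. Let $\tilde R=R$ if $\mathbf B$ is within Hamming distance $0.2k$ of the most likely background of some source, and let $\tilde R=1-R$ otherwise.

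By Hoeffding's inequality, $\tilde R=R$ in each source with probability at least $1-e^{-0.02k}$. In a fresh domain $\mathbf B$ is marginally uniform, so $\tilde R=1-R$ with probability at least $1-e^{-0.08k}$. Thus $\tilde R$ is almost perfectly invariant across exponentially many sources, and yet it errs on about $90\%$ of new data. □

We will work with a different object than the list of source distributions.

**Definition 2 (Pair law and companion sampler).** *The pair law $M=\mathbb E_\Pi[P^e\otimes P^e]$ is the law of two observations $(\mathbf X,Y),(\mathbf X',Y')$ from the same random domain. A companion sampler is a Markov kernel $\hat M(\cdot\mid\mathbf x)$ that returns a triple $(y,\mathbf x',y')$. Its error is*

$$\delta=\mathbb E_{\mathbf X\sim\bar P}\,\mathrm{TV}\big(\hat M(\cdot\mid\mathbf X),\,M(\cdot\mid\mathbf X)\big).\qquad\square$$

**Definition 3 (Extrapolation norm).** *For a distribution $P^*$, let $\Gamma(P^*)$ be the infimum of $\|w\|_{L^2(\Pi)}$ over real functions $w$ with $P^*=\mathbb E_\Pi[w(e)P^e]$. It is infinite if there is no such $w$.* □

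The weights may be negative, so $P^*$ may lie outside the convex hull of the domains. They have mean one, so $\Gamma\ge1$.

Call a causal population *diverse* if each c-factor $Q^*_{\mathbf C}$ of each compatible target lies in the affine hull of the support of the random vector $Q^e_{\mathbf C}$. For instance, a population without confounding is diverse when each unstable conditional probability table has a density.

**Proposition 1 (Pair criterion).** *Consider a diverse causal population.*

*(a) Every compatible target satisfies $\Gamma(P^*)^2\le\prod_{\mathbf C}(1+\rho_{\mathbf C}^2)<\infty$, where $\rho_{\mathbf C}$ is the Mahalanobis distance of $Q^*_{\mathbf C}$ from the mean of $Q^e_{\mathbf C}$.*

*(b) Let $R$ be a finite-valued representation and $l(r)=\mathbb E_{\bar P}[Y\mid R=r]$. Let $R'$ be its value on $\mathbf X'$, with an independent seed. Then $R$ is transportable if and only if*

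$$\mathbb E_M\big[(Y-l(R))\,(Y'-l(R'))\,1[R=R']\big]=0.$$

In words, one number computed from the pair law decides transportability. The criterion remains valid for a representation chosen with full knowledge of the distributions. Diversity is not needed in the theorems below. All proofs are in Appendix A.

### Local search

We optimize a general penalized objective. Let $\mathcal A$ be a finite set of actions, with a loss $\ell(u,y)\in[0,1]$ and a vector of moments $\psi(u,y)\in\mathbb R^m$ satisfying $\|\psi\|_2\le1$. An *encoder* $a$ draws an action $U\sim a(\cdot\mid\mathbf X)$. For $\lambda\ge0$, define

$$c^P(a)=\mathbb E_P\,\psi(U,Y),\qquad D(a)=\mathbb E_\Pi\|c^{P^e}(a)\|_2^2,\qquad J(a)=\mathbb E_{\bar P}\,\ell(U,Y)+\lambda D(a).$$

The following procedure has a batch size $N$ and uses fresh randomness in every call.

> **Encode$(\mathbf x,t)$**
>
> 1. If $t=0$, return a fixed action.
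> 2. With probability $1-\frac2{t+1}$, return Encode$(\mathbf x,t-1)$.
> 3. Otherwise, draw $N$ independent triples $(y_i,\mathbf x_i',y_i')\sim\hat M(\cdot\mid\mathbf x)$, and set $u_i'=$ Encode$(\mathbf x_i',t-1)$.
> 4. Return the first action $u$ that minimizes
> $$\hat g(u)=\frac1N\sum_{i=1}^N\Big[\ell(u,y_i)+2\lambda\big\langle\psi(u,y_i),\psi(u_i',y_i')\big\rangle\Big].$$

In words, the input imagines its companions and asks what a shallower version of the procedure would predict for them. It then trades its own loss against repeating their errors.

**Theorem 1 (Dimension-free search).** *For every population, every companion sampler with error $\delta$, and every $t\ge1$, the encoder $a_t$ computed by* Encode$(\cdot,t)$ *satisfies*

$$J(a_t)\le\inf_aJ(a)+\frac{16\lambda}{t+1}+2(1+2\lambda)\Big(\sqrt{\tfrac{2\log(2|\mathcal A|)}N}+2\delta\Big),$$

*where the infimum is over all encoders. One evaluation makes at most $(N+1)^t$ calls to the sampler.*

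Neither bound involves the feature space or the number of domains. Moreover, the sampler's error enters once and does not compound with the depth of the recursion. A suitable choice of actions now gives our main result.

**Theorem 2 (Competing with all invariant representations).** *Let $0<\varepsilon\le1$ and let $\ell$ be a proper loss with values in $[0,1]$. Suppose that some score has $\mathrm{err}(S)\le\varepsilon^2/20$, and let $\mathrm{OPT}$ be the infimum of the risk over all such scores. Given a companion sampler with error $\delta\le\varepsilon^4/1000$, one can compute a randomized score $\hat S$, with $2^{O(\varepsilon^{-4}\log(2/\varepsilon))}$ calls per prediction, such that:*

*(a) $\mathrm{Risk}(\hat S)\le\mathrm{OPT}+\varepsilon$;*

*(b) $\mathrm{err}(\hat S)\le\varepsilon$;*

*(c) $\mathrm{cal}_{P^*}(\hat S)\le\varepsilon\,\Gamma(P^*)$ simultaneously for all distributions $P^*$.*

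The benchmark includes the score of every invariant representation, and hence of every transportable one. In a causal population it is nonempty whenever the mechanism of $Y$ is stable and unconfounded and the parents of $Y$ are recorded.

Part (b) covers typical unseen domains, and part (c) covers adversarial ones. For instance, in a diverse population without confounding, replace any $s$ unstable mechanisms arbitrarily and leave the others at their population averages. Proposition 1 then bounds $\Gamma$ by a product of $s$ local factors, whatever the total number of variables.

The exponential dependence on the accuracy is inherent in this form of access.

**Theorem 3 (The cost of accuracy).** *Let $L\ge1$ be an integer and $\varepsilon=1/(32(L+1))$. Consider a procedure that computes a score at each input using at most $Q$ calls to an exact companion sampler, at points of its choice, with no other access to the population. Suppose that it achieves $\mathbb E_\Pi\,\mathrm{cal}_{P^e}(S)\le\varepsilon$ on every population that has a finite feature space, $2L+2$ domains, and an invariant representation. Then*

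$$Q\ge\tfrac18\,(5/2)^L.$$

The reason is that calibration constraints can carry a bit along a chain of $L$ domains without attenuation, while samples lose a constant fraction of the signal at each step.

## 3 Data-Driven Search

So far the sampler was given. We now learn it, using the fact that the pair law of a causal population is itself a sparse Bayesian network, possibly with unrecorded nodes. Any accurate model of this law will do, so the true diagram never needs to be identified.

**Theorem 4 (Two observations per domain).** *Consider a causal population of size $n$, alphabet $q$ and width $d$, with these three bounds known. Let $\varepsilon,\beta\in(0,1)$, and suppose that some score has $\mathrm{err}(S)\le\varepsilon^2/20$. A learner that receives two independent labeled observations from each of*

$$T=\tilde O\Big(\frac{n\,q^{2d}}{\beta\,\varepsilon^8}\Big)$$

*independent domains can output a score that satisfies (a)–(c) of Theorem 2 with probability at least $1-\beta$. It needs no knowledge of the diagram, of which mechanisms shift, or of how they shift.*

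*If $\mathbf V=\mathbf X\cup\{Y\}$ and a causal order is given, then training takes time $n^{O(d)}\mathrm{poly}(T)$, and each prediction takes time $n^{O(d)}\mathrm{poly}(T)\cdot2^{\tilde O(\varepsilon^{-4})}$.*

The efficient case still allows exogenous confounders within c-components, and the exponent of $n$ does not depend on $\varepsilon$. With unrecorded endogenous variables or an unknown order, we claim only the statistical guarantee. On Example 1, the learner needs $\tilde O(k)$ domains for fixed accuracy, whereas exponentially many did not suffice to validate source invariance in Example 2.

Three features of Theorem 4 cannot be improved in general.

**Proposition 2 (Limits).** *Consider squared loss, and causal populations with $q=2$ and $d=3$.*

*(a) Let $n=2k+1$, with unrecorded variables allowed. Any learner that sees fewer than $k$ domains, even through their full distributions, has expected risk at least $1/8$ on some population where a transportable score has risk zero.*

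*(b) Let $\varepsilon<1/48$. With one observation per domain, no learner achieves (a) and (b) of Theorem 2 with probability above $1/2$ on all populations satisfying its hypothesis, however many domains it sees.*

*(c) Suppose that the population is given explicitly, is diverse, and has all its variables recorded. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm outputs, with probability at least $2/3$, a polynomial-time score whose calibration error is at most $1/30$ in every compatible target and whose risk is within $1/30$ of the best transportable score.*

Below, we relate these results to earlier work.

### 3.1 On Jalaldoust and Bareinboim [10] and Wald et al. [25]

Wald et al. proposed calibration in all domains as a form of invariance. Jalaldoust and Bareinboim showed that source invariance is equivalent to the $\alpha$-IRM constraints, which ask for common optimal classifiers at all misclassification costs.

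Our score satisfies these constraints approximately in unseen domains. Charge $\alpha$ for a false positive and $1-\alpha$ for a false negative. The classifier $1[S>\alpha]$ is suboptimal at a value of $S$ only if $\alpha$ lies between $S$ and $p=\mathbb E_P[Y\mid S]$, and it then loses $|p-\alpha|\le|p-S|$. For every $\alpha$, it is therefore within $\mathrm{cal}_P(S)$ of the best classifier based on $S$. Theorem 4 thus answers the finite-sample question for causal populations, with the penalty computed from a learned pair law.

Theorem 1 also covers other criteria discussed in [10]. For binary actions, $\psi(u,y)=(y-\pi_u)\mathbf e_u$, with $\mathbf e_u$ a standard basis vector, gives balanced-rate classification at prescribed label frequencies $\pi_0,\pi_1$. The choice $\psi(u,y)=\ell(u,y)-\mu$ gives risk equalization [14] at a prescribed level $\mu\in[0,1]$. We do not treat the representations of [10] that are transportable without being invariant, since these require knowing which sources the target resembles.

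### 3.2 On guarantees for search

Gu et al. [7] prove that finding an exactly invariant feature subset is NP-hard in linear models. Theorem 4 is consistent with this, since it allows a fixed error and a randomized output. Kühne et al. [16] give conditions under which one feature subset, the stable blanket, is worst-case optimal. Jalaldoust et al. [11] optimize worst-case risk by an iterative method, given the selection diagram. Populations of domains appear in [4, 5], and Dwork et al. [4] characterize how many domains are needed to learn a given hypothesis class by min-max risk minimization.

We know of no earlier algorithm that competes with all invariant representations at a cost independent of the size of the feature space.

### 3.3 On the techniques

The procedure is a local implementation of the Frank–Wolfe method [9]. Evaluating a global solution at one point by a tree of samples goes back to sparse sampling for planning [13] and to local algorithms for optimization [15, 19]. Randomization convexifies constrained classification in [1]. Pairwise calibration statistics appear in [17, 25], and models of pairs are used to detect errors in [12]. Guo et al. [8] use pairs from common domains to identify causal structure. Part (c) of Theorem 2 is a nonparametric counterpart of the guarantee for anchor regression [23].

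The density estimation in Theorem 4 is standard [3, 26], and Theorem 3 uses the random-cluster view of broadcasting on trees [6]. What is new is the reduction of search over all representations to a bounded number of companion samples, together with the lower bound for this reduction.

## 4 Conclusions

For a binary label and a population of domains that admits an invariant representation, approximate search reduces to generative modeling of pairs. The number of simulated observations per prediction is $2^{(1/\varepsilon)^{\Theta(1)}}$, independently of the dimension. In discrete causal populations of bounded width, the required model can be learned from nearly linearly many domains without faithfulness, and efficiently so when all endogenous variables are recorded in a known order.

Two questions remain open. One is the correct exponent between $1/\varepsilon$ and $\varepsilon^{-4}$. The other is whether an algorithm that inspects the causal model, and so escapes Theorem 3, can be polynomial in $1/\varepsilon$.

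## A Proofs

### A.1 Proof of Proposition 1

(a) Regard $Q^e_{\mathbf C}$ as a finite-dimensional random vector, with mean $\bar Q_{\mathbf C}$ and covariance $\Sigma_{\mathbf C}$. The affine hull of its support is $\bar Q_{\mathbf C}+\mathrm{range}(\Sigma_{\mathbf C})$. With $\Sigma_{\mathbf C}^+$ the pseudoinverse, put

$$w_{\mathbf C}(e)=1+(Q^*_{\mathbf C}-\bar Q_{\mathbf C})^\top\Sigma_{\mathbf C}^+(Q^e_{\mathbf C}-\bar Q_{\mathbf C}),\qquad\rho_{\mathbf C}^2=(Q^*_{\mathbf C}-\bar Q_{\mathbf C})^\top\Sigma_{\mathbf C}^+(Q^*_{\mathbf C}-\bar Q_{\mathbf C}).$$

Diversity gives $\mathbb E[w_{\mathbf C}Q^e_{\mathbf C}]=Q^*_{\mathbf C}$, and $\mathbb E\,w_{\mathbf C}^2=1+\rho_{\mathbf C}^2$. By independence and Eq. 1, the product $w=\prod_{\mathbf C}w_{\mathbf C}$ satisfies $P^*=\mathbb E[wP^e]$ and $\mathbb E\,w^2=\prod_{\mathbf C}(1+\rho_{\mathbf C}^2)$. The first identity survives summing out the unrecorded variables.

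(b) Let $c_r^P=\mathbb E_P[(Y-l(r))1[R=r]]$. The two observations are independent given the domain, so the displayed expectation equals $\mathbb E_\Pi\sum_r(c_r^{P^e})^2$.

If $R$ is transportable, it is invariant. Its common score function then equals $l$ wherever $\bar P(r)>0$, and the expectation vanishes. Conversely, if it vanishes, then (a) gives $c_r^{P^*}=\mathbb E[w\,c_r^{P^e}]=0$ for every $r$ and every compatible target. □

### A.2 Proof of Theorem 1

For an encoder $a$, define

$$g_a(\mathbf x,u)=\mathbb E_M\big[\ell(u,Y)+2\lambda\langle\psi(u,Y),\psi(U',Y')\rangle\,\big|\,\mathbf X=\mathbf x\big],\qquad U'\sim a(\cdot\mid\mathbf X'),$$

and write $[g,b]=\mathbb E_{\bar P}\sum_ug(\mathbf X,u)\,b(u\mid\mathbf X)$.

**The gradient.** Let $U\sim b(\cdot\mid\mathbf X)$ and $U'\sim a(\cdot\mid\mathbf X')$ be drawn independently. Independence within a domain gives

$$\mathbb E_\Pi\langle c^{P^e}(b),c^{P^e}(a)\rangle=\mathbb E_M\langle\psi(U,Y),\psi(U',Y')\rangle.$$

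Expanding the square in $D$, we obtain for all encoders $a,b$

$$J(b)-J(a)=[g_a,b-a]+\lambda\,\mathbb E_\Pi\|c^{P^e}(b)-c^{P^e}(a)\|_2^2.\tag{2}$$

In particular, $[g_a,b-a]\le J(b)-J(a)$.

**One step.** Let $b_t$ be the encoder given by steps 3 and 4, and let $\gamma_t=2/(t+1)$. Then

$$a_t=(1-\gamma_t)a_{t-1}+\gamma_tb_t.$$

Write $g=g_{a_{t-1}}$ and $H=1+2\lambda$, and fix $\mathbf x$. The $N$ summands of $\hat g(u)$ are i.i.d. and lie in $[-H,H]$. Their mean is given by the formula for $g(\mathbf x,u)$, with $\hat M(\cdot\mid\mathbf x)$ in place of $M(\cdot\mid\mathbf x)$. This is because each recursive call has law exactly $a_{t-1}(\cdot\mid\mathbf x_i')$, by the definition of $a_{t-1}$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\mathbb E\max_u|\hat g(u)-g(\mathbf x,u)|\le H\sqrt{\tfrac{2\log(2|\mathcal A|)}N}+2H\,\mathrm{TV}\big(\hat M(\cdot\mid\mathbf x),M(\cdot\mid\mathbf x)\big).$$

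A minimizer of $\hat g$ is within $2\max_u|\hat g(u)-g(\mathbf x,u)|$ of minimizing $g(\mathbf x,\cdot)$. Averaging over $\mathbf x\sim\bar P$, every encoder $a^\circ$ satisfies

$$[g,b_t]\le[g,a^\circ]+\zeta,\qquad\zeta=2H\Big(\sqrt{\tfrac{2\log(2|\mathcal A|)}N}+2\delta\Big).\tag{3}$$

**Convergence.** The map $a\mapsto c^P(a)$ is linear, and $\|c^P(a)\|_2\le1$. Eqs. 2 and 3 yield

$$J(a_t)-J(a_{t-1})\le\gamma_t[g,b_t-a_{t-1}]+4\lambda\gamma_t^2\le\gamma_t\big(J(a^\circ)-J(a_{t-1})+\zeta\big)+4\lambda\gamma_t^2.$$

Set $h_t=J(a_t)-J(a^\circ)-\zeta$. Multiplying by $t(t+1)$ gives $t(t+1)h_t\le(t-1)t\,h_{t-1}+16\lambda$. Summing over the steps, $h_t\le16\lambda/(t+1)$, which is the claimed bound.

Finally, the maximal number of calls obeys $C_0=0$ and $C_t\le N(1+C_{t-1})$. Hence $C_t+1\le(N+1)^t$. □

### A.3 Proof of Theorem 2

Let $m=\lceil4/\varepsilon\rceil\le5/\varepsilon$ and $\lambda=4m/\varepsilon^2\le20/\varepsilon^3$. Partition $[0,1]$ into $m$ equal bins $I_k$ with midpoints $s_k$. An action is a pair $(k,v)$, where $v$ is an endpoint of $I_k$. Define

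$$\ell((k,v),y)=\ell(s_k,y),\qquad\psi((k,v),y)=(y-v)\,\mathbf e_k.$$

The score $\hat S$ reports $s_k$ when Encode returns $(k,v)$. Take $t=\lceil1600/\varepsilon^4\rceil$ and a sufficiently large $N=O(\varepsilon^{-8}\log(2/\varepsilon))$. Since $1+2\lambda\le41/\varepsilon^3$, each of the three error terms in Theorem 1 is at most $0.2\varepsilon$. The bound on the number of calls follows.

**Rounding a competitor.** Let $S$ be a score with $\eta=\mathrm{err}(S)\le\varepsilon^2/20$. Define an encoder $a^\circ$ by taking $k$ to be the bin of $S$, and drawing the endpoint $v$ so that $\mathbb E[v\mid S]=S$. The $k$-th coordinate of $c^P(a^\circ)$ is then $\mathbb E_P[(Y-S)1[S\in I_k]]$. Therefore

$$\|c^P(a^\circ)\|_2\le\|c^P(a^\circ)\|_1\le\mathrm{cal}_P(S),\qquad D(a^\circ)\le\eta^2.$$

For the loss, put $\Lambda(s;p)=p\,\ell(s,1)+(1-p)\,\ell(s,0)$, which is 1-Lipschitz in $p$. With $p=\mathbb E_{\bar P}[Y\mid S]$, properness gives

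$$\Lambda(s_k;p)\le\Lambda(s_k;s_k)+|p-s_k|\le\Lambda(S;s_k)+|p-s_k|\le\Lambda(S;p)+2|p-s_k|.$$

Calibration error is a supremum of linear functions of $P$, so $\mathrm{cal}_{\bar P}(S)\le\eta$. Thus $\mathbb E|p-s_k|\le\eta+1/(2m)$, and

$$J(a^\circ)\le\mathrm{Risk}(S)+2\eta+\tfrac1m+\lambda\eta^2\le\mathrm{Risk}(S)+0.4\varepsilon.$$

By Theorem 1,

$$\mathrm{Risk}(\hat S)+\lambda D(a_t)\le\mathrm{OPT}+\varepsilon\le2.$$

This proves (a), and it shows that $mD(a_t)\le\varepsilon^2/2$.

**Calibration.** Since $|v-s_k|=1/(2m)$, every distribution $P$ satisfies

$$\mathrm{cal}_P(\hat S)\le\|c^P(a_t)\|_1+\tfrac1{2m}\le\sqrt m\,\|c^P(a_t)\|_2+\tfrac\varepsilon8.\tag{4}$$

Taking the $L^2(\Pi)$ norm gives $\mathrm{err}(\hat S)\le\varepsilon/\sqrt2+\varepsilon/8\le\varepsilon$, which is (b).

If $P^*=\mathbb E_\Pi[wP^e]$, then $c^{P^*}(a_t)=\mathbb E_\Pi[w\,c^{P^e}(a_t)]$. By Cauchy–Schwarz, $\|c^{P^*}(a_t)\|_2\le\|w\|_{L^2(\Pi)}\sqrt{D(a_t)}$. Eq. 4 and $\Gamma\ge1$ now give (c). □

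### A.4 Proof of Theorem 3

**The population.** An input is a pair $(j,\tau)$, with a level $j\in\{0,\dots,L\}$ and a tag $\tau\in\{1,\dots,2K\}$. A hidden table gives each input a sign, with $K$ inputs of each sign at each level. Given the level and the sign, tags are always uniform. There are $2L+2$ equally likely domains $(j,b)$, where $0\le j\le L$ and $b\in\{+,-\}$.

- Domain $(0,b)$ produces an input of level $0$ and sign $b$. The label is a fair coin if $b=+$, and it is $0$ if $b=-$.
- For $j\ge1$, domain $(j,b)$ produces level $j-1$ or $j$ with equal probability. Independently, the sign is $b$ with probability $3/4$. The label is the parity of the level.

Consider the score that equals $1/2$ on positive inputs and the parity of the level on negative inputs. It is calibrated in every domain, so an invariant representation exists.

**Calibration forces the score to reveal the sign.** Let $S$ be the procedure's score. Let $r_j(b)$ be the mean of $|S-(j\bmod2)|$ over inputs of level $j$ and sign $b$. Put

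$$d_j=r_j(+)-r_j(-),\qquad A_j(b)=\tfrac34r_j(b)+\tfrac14r_j(-b).$$

Write $\kappa_{j,b}$ for the calibration error in domain $(j,b)$. It bounds $|\mathbb E[Y-S]|$ in that domain. Hence $d_0\ge\frac12-\kappa_{0,+}-\kappa_{0,-}$. For $j\ge1$, the two levels in domain $(j,b)$ have opposite labels, so

$$|A_j(b)-A_{j-1}(b)|\le2\kappa_{j,b}.$$

Since $A_j(+)-A_j(-)=d_j/2$, it follows that $|d_j-d_{j-1}|\le4(\kappa_{j,+}+\kappa_{j,-})$. For every table, then,

$$d_L\ge\tfrac12-4(2L+2)\varepsilon=\tfrac14.\tag{5}$$

**Few calls cannot reveal the sign.** Draw the table uniformly, and run the procedure on a uniform input $\mathbf x$ of level $L$, with sign $\sigma$. At most $2Q+1$ points are touched. Up to total variation $O(Q^2/K)$, we may therefore assume the following. Every returned point is new, with a tag that is uniform among the untouched tags of its level. The input $\mathbf x$, and every new point that the procedure invents itself, has an independent fair sign. The calls then form a forest, with an edge from each queried point to the point returned.

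Consider a call at a point of level at least $1$. The returned level differs from the queried one by at most one. That level and both labels are independent of the signs. The returned sign equals the queried sign with probability $(3/4)^2+(1/4)^2=5/8$. Equivalently, with probability $1/4$ the edge is *marked* and the sign is copied, and otherwise the new sign is a fair coin. Edges from level-$0$ points are never marked. The procedure does not see the marks.

Let $\mathcal C$ be the set of points reached from $\mathbf x$ along marked edges, including $\mathbf x$. Let $F$ be the event that $\mathcal C$ contains a point of level $0$.

Condition on all signs and on everything the procedure sees, including its own coins. The marks are then independent, and each is present with probability at most $(1/4)/(5/8)=2/5$. There are at most $Q$ returned points, and a path from $\mathbf x$ to level $0$ has at least $L$ edges. Hence

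$$\Pr(F)\le Q\,(2/5)^L.$$

Outside $F$, flip the signs of all points in $\mathcal C$. Every marked edge has both ends or neither end in $\mathcal C$, and no edge from a level-$0$ point touches $\mathcal C$. The flip is therefore a probability-preserving involution. It changes $\sigma$ and leaves the procedure's view unchanged. Consequently,

$$\mathbb E\,d_L=2\,\mathbb E\big[\sigma\,|S-(L\bmod2)|\big]\le2Q\,(2/5)^L+O(Q^2/K).$$

Combining this with Eq. 5 and letting $K\to\infty$ proves the theorem. □

### A.5 Proof of Theorem 4

**The pair law is a sparse network.** First include the unrecorded variables in $M$. List the $2n$ variables as $V_1,\dots,V_n,V_1',\dots,V_n'$, following a causal order. Consider an initial segment of this list, consisting of $\mathbf A$ and the primed copy of $\mathbf A'$. Eq. 1 and independence across c-components give

$$M(\mathbf v_{\mathbf A},\mathbf v'_{\mathbf A'})=\prod_{\mathbf C}\mathbb E_\Pi\big[Q^e_{\mathbf C\cap\mathbf A}(\mathbf v)\,Q^e_{\mathbf C\cap\mathbf A'}(\mathbf v')\big].$$

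Appending the next variable changes only the factor of its own c-component $\mathbf C$. That factor involves at most the two copies of $\mathbf C\cup\mathbf{Pa}(\mathbf C)$. Hence $M$ is a Bayesian network in this order, with at most $2d-1$ parents per variable.

**A mixture over networks.** Define a distribution $\mathcal W$ on sequences of $T$ complete pairs as follows. Choose an order of $\mathbf V$ uniformly. For each of the $2n$ variables, independently choose a uniform set of at most $2d-1$ predecessors. For each variable and each value of these predecessors, generate outcomes by Laplace's add-one rule.

The true order has prior probability $1/n!$, and each true parent set has prior probability at least $(2n)^{-2d}$. On a sequence of length at most $T$ over at most $q$ symbols, Laplace's rule assigns at least $(T+1)^{-q}$ times the probability assigned by any i.i.d. law. Indeed, for a sequence of length $T'$ over $q'$ symbols it assigns $\binom{T'+q'-1}{q'-1}^{-1}$ times the reciprocal of the multinomial coefficient, and that reciprocal bounds every i.i.d. probability. Therefore, pointwise,

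$$\mathcal W\ge e^{-G}M^{\otimes T},\qquad G=n\log n+2n\big(2d\log(2n)+q^{2d}\log(T+1)\big).\tag{6}$$

This inequality is preserved when the unrecorded variables are summed out. From now on, both sides refer to recorded variables only.

**The sampler.** Draw $i$ uniformly from $\{1,\dots,T\}$. Let $\hat M$ be the law under $\mathcal W$ of the $i$-th pair, given the first $i-1$ observed pairs. By Eq. 6 and the chain rule,

$$\mathbb E\,\mathrm{KL}(M\,\|\,\hat M)=\tfrac1T\,\mathrm{KL}(M^{\otimes T}\,\|\,\mathcal W)\le G/T.$$

Use $\hat M(\cdot\mid\mathbf x)$ as the companion sampler. The chain rule, Pinsker's inequality and Jensen's inequality give $\delta^2\le\mathrm{KL}(M\|\hat M)/2$. By Markov's inequality, $\delta\le\varepsilon^4/1000$ with probability at least $1-\beta$ once $T\ge10^6\,G/(\beta\varepsilon^8)$. This holds for a $T$ of the stated order, and Theorem 2 applies.

**Running time.** Suppose that all variables are recorded and the order is given, and omit the mixture over orders. Then $\mathcal W$ is a product of $2n$ separate mixtures, one for each variable. Hence $\hat M$ is a product of $2n$ conditional distributions. Each is a weighted average of $n^{O(d)}$ add-one estimates, with weights computed from counts.

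To sample given $\mathbf x$, evaluate the product of the first $n$ factors at $y=0$ and $y=1$, normalize, and draw $y$. Then draw the primed variables in order. Training and each call take time $n^{O(d)}\mathrm{poly}(T)$. Multiplying by the number of calls in Theorem 2 completes the proof. □

### A.6 Proof of Proposition 2

In all three parts, $Y$ is a fair coin.

(a) Each domain fixes a uniform vector $\mathbf W=\mathbf w\in\{0,1\}^k$, which is constant within the domain. For a secret $\mathbf s\in\{0,1\}^k$, set $H_0=Y$ and $H_j\leftarrow H_{j-1}\oplus s_jW_j$. The features are $\mathbf W$ and $H_k$. The score $H_k\oplus\langle\mathbf s,\mathbf W\rangle$ equals $Y$ in every compatible target.

A source domain reveals only $\mathbf w$ and $\langle\mathbf s,\mathbf w\rangle\bmod2$. Draw $\mathbf s$ uniformly. With fewer than $k$ sources, a fresh $\mathbf w$ lies outside their linear span with probability at least $1/2$. In that event $\langle\mathbf s,\mathbf w\rangle$ is a fair coin given the data, so $Y$ is independent of the data and the features. The expected loss is then at least $1/4$. Thus the expected risk is at least $1/8$ for some $\mathbf s$.

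(b) There is one binary feature $X$. In the first population, $X=Y$ with probability $3/4$ in every domain, so $\mathrm{OPT}=3/16$. In the second, $X=Y$ in half of the domains, and $X$ is an independent fair coin in the others. The constant score $1/2$ is invariant in both. The pooled laws coincide, so the learner's data have the same distribution in the two populations.

Suppose that $\mathrm{err}(S)\le\varepsilon$ in the second population. Its independent domains force $\mathbb E|S-\frac12|\le2\varepsilon$, where $X$ is uniform as in the pooled law. Hence $\mathrm{Risk}(S)\ge\frac14-2\varepsilon>\frac3{16}+\varepsilon$. No score succeeds on both populations, so the two success probabilities sum to at most one.

(c) Take a Boolean circuit $f$ with $k$ inputs and fan-in two. Let $W_1,\dots,W_k$ be children of $Y$, with the entries $P(W_j=1\mid y)$ drawn independently and uniformly from $[0,1]$. Add the gates of $f$ as stable deterministic variables, and add $Z\leftarrow Y\cdot(1-f(\mathbf W))$. This population is diverse and has width three, and the constant score $1/2$ is transportable. Let $S$ be a score with the stated guarantees.

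If $f$ is unsatisfiable, then $Z=Y$ in every compatible target. Hence $\mathrm{Risk}(S)\le1/30$.

Suppose instead that $f(\mathbf w^*)=1$. When $\mathbf W=\mathbf w^*$, the features take a single value that does not depend on $Y$. Let $\mu$ be the mean of $S$ at that value, and let $\nu=\mathbb E_{\bar P}[S\mid Y=1]$. Calibration in the target where $\mathbf W=\mathbf w^*$ always gives $\mu\ge\frac12-\frac1{30}$. Now take the target where $\mathbf W=\mathbf w^*$ if $Y=0$, and $\mathbf W$ is uniform if $Y=1$. Calibration there gives $\frac{\mu+\nu}2\le\frac12+\frac1{30}$. Hence $\nu\le0.6$, and

$$\mathrm{Risk}(S)\ge\tfrac12(1-\nu)^2\ge0.08.$$

Estimating the risk by sampling from $\bar P$ distinguishes the two cases. This decides circuit satisfiability in randomized polynomial time. □
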